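# How Many Rankings Does Panel-CARDS Need? A Sharp Rate in the Gaussian Panel Structure Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how many rankings of the preliminary slope estimates are needed by the Panel-CARDS procedure of Wang, Phillips, and Su (2018). We allow any $R$ nonrandom ranking rules that meet their unanimity and independence requirements. The procedure fails if the oracle estimator is not a local minimizer of its objective function. Consider a Gaussian panel with $p$ orthonormal regressors and $K>R$ groups of sizes $N_k\ge2$, whose slopes are separated by a large multiple of $\sqrt{\ln N/T}$. Let the segments be single units, or smaller than the smallest group by a power of its logarithm. For $R<p$, the best attainable worst-case failure probability has exact order $\min\{1,\sum_kN_k^{1-R}\}$. For $R\ge p$ it is $O(N^{-p})$. Groups of size $N^\theta$ therefore need exactly $\min\{p,\lfloor1/\theta\rfloor+1\}$ rankings. Shifted grid rankings attain these rates with $R(N-1)$ penalty terms. Rankings by single coordinates need segments of polynomial size in the worst case, even when all $p$ are used.

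**JEL Classification:** C23, C38, D71

**Keywords:** CARDS; Harris inequality; Minimax rate; Oracle estimator; Panel structure model; Segmentation net

## 1 Introduction

Latent group models let the slopes in a panel differ across units while preserving some of the gain from pooling; see Su, Shi, and Phillips (2016). The groups can be found by penalizing differences between slopes, but penalizing every pair takes order $N^2$ terms. The CARDS method of Ke, Fan, and Wu (2015) sorts preliminary estimates and penalizes only nearby pairs.

Wang, Phillips, and Su (2018, WPS hereafter) extend CARDS to vectors of $p$ slopes. They ask that a ranking of vectors respect unanimity and be independent of irrelevant alternatives. They then combine $R$ rankings, each based on one regressor, into a segmentation net. Their oracle theorem assumes that the net is admissible, meaning that every group is essentially contiguous in at least one ranking. They offer no theory for choosing $R$, and report in their supplement that $R=2$ usually performs well.

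This paper determines how large $R$ must be when the rankings can be any rules that meet these requirements. We obtain three results for panels with Gaussian errors and slopes separated by a large multiple of $\sqrt{\ln N/T}$.

First, we construct rankings from shifted grids. With orthogonal regressors and $R<p$, they fail with probability $O(\sum_kN_k^{1-R})$, and no admissibility condition is needed. With correlated regressors the exponent is weaker, but two rankings still suffice for a bounded number of large groups, whatever the fixed value of $p$.

Second, with orthonormal regressors and more than $R$ groups, no nonrandom rules have a better worst-case rate, unless some segment is within logarithmic factors of the size of the smallest group. So the required number of rankings depends on the group sizes. It is two for groups of size proportional to $N$, and it rises in steps to $p$ as the groups shrink.

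Third, in the same orthonormal design, rankings by single coordinates are much less efficient. They can fail with probability bounded away from zero for $R+1$ equal groups, unless the segment size reaches order $N^{1/R}/\sqrt{\ln N}$. The grid rankings work with segments of one unit.

The closest earlier results are geometric. Chan (1998) and Chan, Har-Peled, and Jones (2020) use about $p+1$ shifted grids to keep every small ball together in some ordering, and we borrow their shifts. Bikeev, Kupavskii, and Turevskii (2025) apply Lebesgue's covering theorem to a related problem for trees. Chervonenkis and Kupavskii (2026) and Chen, Tan, and Xu (2026) show that exactly $p$ trees are needed to approximate all distances in $\mathbb R^p$ within a constant factor. The value $p$ in our results is the same dimensional threshold, and we do not claim it as a new geometric fact. Our Lemma B.2 follows the scheme of Chen, Tan, and Xu, with one family of sets for each ranking and one extra family. Those papers concern arbitrary point sets. What is new here is that random estimates make fewer than $p$ rankings sufficient, together with the exact rate at which they succeed.

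Our lower bounds hold at least favorable slopes, which may depend on $N$, $T$, and the rules. They measure the cost of the ranking requirements and do not apply to other methods. For example, a minimum spanning tree of the preliminary estimates, as in Zhang, Liu, and Zhu (2024), decides whether to link two units by looking at the others, and is not covered.

Section 2 describes the model and the rankings. Section 3 states the results, and Section 4 concludes. Appendix A proves the main results, and Appendix B proves two technical lemmas.

*Notation.* We write $\|\cdot\|$ for the Euclidean or spectral norm. Unless another norm is shown, distances, balls, and diameters refer to $\|\cdot\|_\infty$. The dimension $p\ge2$ is fixed. Positive constants $c,C$ may change between lines and depend only on $p$, $R$, and the constants $a,c_0$ introduced below. We write $u\asymp v$ if $cv\le u\le Cv$.

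## 2 Panel-CARDS with General Ranking Rules

### 2.1 Panel structure models

The model is
$$y_{it}=x_{it}'\beta_i^0+\mu_i+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,$$
where $\beta_i^0=\alpha_k^0\in\mathbb R^p$ for $i\in G_k$. The groups $G_1,\dots,G_K$ partition the units, and $N_k=|G_k|\ge2$. The slopes are *$\Delta$-separated* if $\|\alpha_k^0-\alpha_l^0\|_\infty\ge\Delta$ for all $k\ne l$.

Let $\tilde x_{it}$ be the regressors in deviations from their time means, and put $\Phi_i=T^{-1}\sum_t\tilde x_{it}\tilde x_{it}'$. Let $\tilde\beta_i$ be the least squares estimate for unit $i$ alone. Up to an additive constant, the least squares criterion is
$$L_{NT}(\beta)=\frac1{2N}\sum_{i=1}^N(\beta_i-\tilde\beta_i)'\Phi_i(\beta_i-\tilde\beta_i).$$
The oracle estimator $\hat\beta^{oracle}$ assigns $\hat\alpha_k=(\sum_{i\in G_k}\Phi_i)^{-1}\sum_{i\in G_k}\Phi_i\tilde\beta_i$ to every member of $G_k$.

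### 2.2 Ranking rules and the objective function

Independence of irrelevant alternatives says that the comparison of two units depends only on their two estimates. This leads to the following definition.

**Definition 1.** *A ranking rule is a nonrandom strict linear order $\prec$ on $\mathbb R^p$, with Borel graph, such that $z\prec z'$ whenever every coordinate of $z$ is smaller than that of $z'$.*

A rule may depend on $N$, $T$, $\Delta$, and the group sizes. Theorem 2.1 of WPS appeals to Arrow's theorem to conclude that one coordinate must dictate the ranking. That argument requires comparisons to use only the signs of the coordinate differences. The three conditions as stated also allow magnitudes to be used, as when one sorts by the sum of the coordinates. This escape from Arrow's theorem is familiar from Sen (1970).

Each of the $R$ rules sorts the $\tilde\beta_i$, and the $j$th sorted list is cut into consecutive segments $B_{j1},B_{j2},\dots$. The cuts may depend on the data. The Panel-CARDS objective function is
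$$Q_{NT}(\beta)=L_{NT}(\beta)+\sum_{j=1}^R\sum_l\Big\{\sum_{i\in B_{jl},\,i'\in B_{j,l+1}}p_{\lambda_1}(\|\beta_i-\beta_{i'}\|_1)+\sum_{i,i'\in B_{jl}}p_{\lambda_2}(\|\beta_i-\beta_{i'}\|_1)\Big\}.$$
The SCAD penalty $p_\lambda(s)$ equals $\lambda s$ on $[0,\lambda]$, is continuously differentiable on $(0,\infty)$, and is constant for $s\ge a\lambda$, where $a>2$. A local linear approximation (LLA) step from $\tilde\beta$ replaces each penalty term by $p_\lambda'(\|\tilde\beta_i-\tilde\beta_{i'}\|_1)\|\beta_i-\beta_{i'}\|_1$ and minimizes.

Two distinct units are *linked* if they share a penalty term. Consecutive units in a ranking are always linked. If the segments have at most $m$ units, a ranking does not link two units with $2m-1$ or more units between them. With $m=1$ there are $R(N-1)$ penalty terms.

### 2.3 Shifted grid rankings

Fix $h>0$. For $j=1,\dots,R$, the $j$th *grid rule* compares the vectors
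$$\Big(\Big\lfloor\frac{z_1}h-\frac jR\Big\rfloor,\dots,\Big\lfloor\frac{z_{p-1}}h-\frac jR\Big\rfloor,\ z_p,\ z_1,\dots,z_{p-1}\Big)$$
lexicographically. Each grid rule satisfies Definition 1. A *tube* of rule $j$ is a set on which the first $p-1$ entries are constant. The *walls* of rule $j$ are the numbers $h(j/R+q)$ with $q\in\mathbb Z$. The rule visits its tubes one at a time and sorts each by $z_p$.

## 3 Analysis of the Number of Rankings

### 3.1 Assumptions

Fix $c_0\ge1$, and put $\omega=c_0\sqrt{2(p+1)\ln N/T}$ and $C_0=3R+2pc_0^3$.

**Assumption A1.** (i) *The regressors are nonrandom, and the eigenvalues of each $\Phi_i$ lie in $[c_0^{-1},c_0]$.*

(ii) *The errors $\varepsilon_{it}$ are independent $N(0,\sigma_i^2)$ variables with $\sigma_i^2\in[c_0^{-1},c_0]$.*

(iii) *There are symmetric matrices $\Sigma_k$, with eigenvalues in $[c_0^{-2},c_0^2]$, such that $\|\sigma_i^2\Phi_i^{-1}-\Sigma_k\|\le c_0/\ln N$ for $i\in G_k$.*

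**Assumption A2.** *The slopes are $\Delta$-separated, and $h,\lambda_1,\lambda_2\in[C_0\omega,\ \Delta/(2a)]$.*

Strictly exogenous random regressors are handled by conditioning. For instance, the static simulation designs of WPS satisfy A1 with $\Sigma_k=I_p$, with probability approaching one, if $(\ln N)^3/T\to0$. Assumption A1 is stronger than the mixing and moment conditions of WPS. On the other hand, A2 needs only $\Delta\ge C\sqrt{\ln N/T}$ and does not restrict $K$. Their conditions include $K=o(T/(\ln T)^2)$ and a separation of larger order than $\ln T\sqrt{K/T}$.

The *orthonormal design* is the case of A1 with $\Phi_i=I_p$ and $\sigma_i=1$ for all $i$, so that $c_0=1$.

For $R<p$ we need a measure of correlation. Given disjoint nonempty sets $I_1,\dots,I_R\subset\{1,\dots,p-1\}$, let $\Sigma$ be the submatrix of $\Sigma_k$ indexed by their union, and let $\mathrm{bd}(\Sigma)$ be its block diagonal part. Let $\kappa\ge1$ be the smallest number with $\Sigma\le\kappa\,\mathrm{bd}(\Sigma)$ for all such sets and all $k$. Diagonal matrices $\Sigma_k$ give $\kappa=1$. In general,
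$$\kappa\le R-(R-1)c_0^{-4}.\tag{3.1}$$
To see this, apply the inequality $M\le R\,\mathrm{bd}(M)$, valid for positive semidefinite $M$, to $M=\Sigma-c_0^{-2}I$, and use $I\ge c_0^{-2}\mathrm{bd}(\Sigma)$.

### 3.2 Analysis of the shifted grid rankings

**Theorem 3.1** *Suppose that Assumptions A1–A2 hold. Use the $R$ grid rules with any segmentations, for example single units. Then, with probability at least $1-\epsilon$, $\hat\beta^{oracle}$ takes distinct values on distinct groups, is a strict local minimizer of $Q_{NT}$, and is the unique solution of the LLA step from $\tilde\beta$. Here*

*(i) $\epsilon=2pN^{-p}$ if $R\ge p$;*

*(ii) $\epsilon=C\sum_{k=1}^KN_k^{1-R/\kappa}$ if $R<p$.*

The idea is that a group may be cut into pieces by every ranking and still be held together by their union. Because the grids are shifted, different rankings cut a group along different coordinates. A lone member is lost only if it is cut off in all $R$ rankings. In a group of size $n$, a region that holds about one member has probability about $1/n$. Independent coordinates then suggest a failure probability of $n\cdot n^{-R}$.

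By (3.1), $R/\kappa$ is bounded above one whenever $R\ge2$. Hence two rankings suffice under A1–A2 if $K$ is bounded and $\min_kN_k\to\infty$. Part (i) uses normality only to bound the largest preliminary error by $\omega$.

### 3.3 A lower bound for all ranking rules

Let $n=\min_kN_k$ and $m^*=\max\{1,\ c_1n/(\ln n)^p\}$.

**Theorem 3.2** *There are constants $c_1,c_2,C_1>0$, depending only on $p$, with the following property. Consider the orthonormal design with $1\le R<p$, $K>R$, and $\Delta\ge C_1\sqrt{\ln N/T}$. Fix any $R$ ranking rules and any countable set $\Lambda\subset(0,\infty)$. Then there are $\Delta$-separated slopes for which, with probability at least*
$$1-\exp\Big(-c_2\sum_{k=1}^KN_k^{1-R}\Big),$$
*$\hat\beta^{oracle}$ is not a local minimizer of $Q_{NT}$ for any $\lambda_1,\lambda_2\in\Lambda$ and any segmentations with at most $m^*$ units per segment.*

The theorem covers tuning by an information criterion over a grid. Its proof has two parts. A covering argument finds a location at which every ranking places some other group between the upper tail of a target group and the rest of that group. Unanimity makes these $R$ tails increasing sets, so by Harris's inequality they overlap at least as much as independent events do. Thus no rules can improve on the independence that the grid rules achieve.

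Let $\mathcal F_R$ be the minimax probability that $\hat\beta^{oracle}$ is not a local minimizer in the orthonormal design. The supremum is over $\Delta$-separated slopes, with the group sizes given. The infimum is over $R$ ranking rules, nonrandom $\lambda_1,\lambda_2$, and segmentation methods with at most $m^*$ units per segment.

**Corollary 3.3** *Suppose that $\Delta\ge C\sqrt{\ln N/T}$ for a sufficiently large $C$.*

*(i) If $R\ge p$, then $\mathcal F_R\le2pN^{-p}$. If $R<p$ and $K>R$, then*
$$\mathcal F_R\asymp\min\Big\{1,\ \sum_{k=1}^KN_k^{1-R}\Big\}.$$

*(ii) Let $N\to\infty$ with $K\ge2$ and $N_k/N^\theta$ bounded away from zero and infinity, uniformly in $k$, for some $\theta\in[0,1]$. The smallest $R$ for which $\mathcal F_R\to0$ is*
$$R^*=\min\{p,\ \lfloor1/\theta\rfloor+1\},$$
*with $R^*=p$ when $\theta=0$.*

So two rankings are enough if $\theta>1/2$, three if $\theta>1/3$, and so on up to $p$.

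These statements concern the penalized estimator itself. The failure that we exhibit is a single unit detached from its group, which the optional hierarchical clustering step of WPS is designed to repair afterwards.

### 3.4 Analysis of rankings by single coordinates

**Theorem 3.4** *Consider the orthonormal design with $1\le R\le p$ and $R+1$ groups of size $n$. Let ranking $j$ sort the $j$th coordinate. Fix $\Delta>0$ and a countable set $\Lambda\subset(0,\infty)$. For all large $n$ there are $\Delta$-separated slopes for which, with probability at least $c$, $\hat\beta^{oracle}$ is not a local minimizer of $Q_{NT}$ for any $\lambda_1,\lambda_2\in\Lambda$ and any segmentations with at most $cn^{1/R}/\sqrt{\ln n}$ units per segment.*

Equal segments of size $m$ generate order $Nm$ penalty terms. With such segments, coordinate rankings need at least order $N^{1+1/R}/\sqrt{\ln N}$ terms to succeed uniformly, even if $R=p$. For the same groups, under A2, two grid rankings succeed with $2(N-1)$ terms.

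## 4 Conclusion

The number of rankings in a segmentation net is governed by the group sizes. In the Gaussian orthonormal design, each additional ranking divides the worst-case failure probability of a group by a factor of the order of its size, until the $p$th ranking removes this source of failure. For a few large groups, two well-chosen rankings are enough.

We have not determined the sharp exponent for correlated regressors, where Theorem 3.1 gives only an upper bound. Non-Gaussian errors with $R<p$, randomized rules, and rules that violate unanimity also remain open.

## A Proofs of the Main Results

We use three published results.

- **Gaussian Hölder inequality** (Chen, Dafnis, and Paouris 2015, Theorem 1). If $(Z_1,\dots,Z_R)$ is jointly Gaussian with covariance $\Sigma\le\kappa\,\mathrm{bd}(\Sigma)$, then $P(Z_j\in E_j\text{ for all }j)\le\prod_jP(Z_j\in E_j)^{1/\kappa}$ for Borel sets $E_j$.
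- **Harris's inequality** (Harris 1960, in its standard form for product measures). Under a product probability measure on $\mathbb R^p$, coordinatewise nondecreasing Borel events satisfy $P(\bigcap_jA_j)\ge\prod_jP(A_j)$.
- **Lebesgue's covering theorem** (Hurewicz and Wallman 1941, Chapter IV). If finitely many closed sets cover a $p$-dimensional cube and none meets two opposite faces, then some point lies in $p+1$ of them.

Under A1 the $\tilde\beta_i$ are independent with laws $P_i=N(\beta_i^0,\sigma_i^2\Phi_i^{-1}/T)$. Let $\mathcal E=\{\max_i\|\tilde\beta_i-\beta_i^0\|_\infty\le\omega\}$. The Gaussian tail bound gives $P(\mathcal E^c)\le2pN^{-p}$.

The first lemma is a standard argument for graph penalties and LLA; compare Zhu, Shen, and Pan (2013) and Fan, Xue, and Zou (2014).

**Lemma A.1** *Suppose that A1(i) and A2 hold and that $\mathcal E$ occurs. If every group is connected by the links among its own members, then the three conclusions of Theorem 3.1 hold.*

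**Proof.** On $\mathcal E$ we have $\|\hat\alpha_k-\alpha_k^0\|\le c_0^2\sqrt p\,\omega$. For $i\in G_k$ put $s_i=N^{-1}\Phi_i(\tilde\beta_i-\hat\alpha_k)$. Then
$$\sum_{i\in G_k}s_i=0,\qquad\sum_{i=1}^N\|s_i\|_\infty\le2c_0^3\sqrt p\,\omega\le\lambda:=\min(\lambda_1,\lambda_2).$$
Choose a rooted spanning tree of links in each group. For any $v=(v_1,\dots,v_N)$, the sum $\sum_is_i'v_i$ equals the sum of $\psi_i'(v_i-v_{i'})$ over tree edges, where $i'$ is the parent of $i$ and $\psi_i$ is the sum of the $s$'s over the subtree rooted at $i$. Since $\|\psi_i\|_\infty\le\lambda$,
$$H(v):=\frac1{2N}\sum_iv_i'\Phi_iv_i-\sum_is_i'v_i+\sum_e\lambda_e\|v_i-v_{i'}\|_1>0\quad\text{for }v\ne0.$$
Here $e=(i,i')$ runs over the penalty terms within groups, and $\lambda_e$ is the tuning parameter of term $e$.

By A2, $\|\hat\alpha_k-\hat\alpha_l\|_1>\Delta/2\ge a\max(\lambda_1,\lambda_2)$ for $k\ne l$. So the penalty terms between groups are locally constant, and $Q_{NT}(\hat\beta^{oracle}+v)-Q_{NT}(\hat\beta^{oracle})=H(v)$ for small $v$.

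Also, $\|\tilde\beta_i-\tilde\beta_{i'}\|_1$ is at most $2p\omega\le\lambda$ within groups and exceeds $\Delta/2$ between groups. The LLA weights are therefore $\lambda_e$ and $0$, respectively, and the increment of the LLA objective equals $H(v)$ for every $v$. ∎

**Proof of Theorem 3.1.** By Lemma A.1, it suffices to control the connectivity of each group on $\mathcal E$. Fix $k$.

*Step 1: members in a common tube are connected.* Suppose that two members of $G_k$ lie in one tube of rule $j$, and that unit $i$ is ranked between them. Then $\tilde\beta_i$ lies in that tube, and its last coordinate lies between theirs. On $\mathcal E$ this gives $\|\beta_i^0-\alpha_k^0\|_\infty<h+2\omega<\Delta$, so $i\in G_k$. The two members are thus joined by a chain of links within $G_k$.

*Step 2: different rules cut different coordinates.* The walls of all rules together form the lattice $(h/R)\mathbb Z$, and each wall belongs to exactly one rule. Since $2\omega<h/R$, the interval $[\alpha^0_{k\iota}-\omega,\alpha^0_{k\iota}+\omega]$ contains at most one wall. Let $I_j$ be the set of coordinates $\iota\le p-1$ for which this interval contains a wall $w_\iota$ of rule $j$. The sets $I_1,\dots,I_R$ are nonrandom and disjoint.

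Define the $j$th label of $z$ as $(\mathbf 1\{z_\iota\ge w_\iota\})_{\iota\in I_j}$. On $\mathcal E$, members with the same $j$th label lie in the same tube of rule $j$. If some $I_j$ is empty, $G_k$ is therefore connected. This always happens when $R\ge p$, which proves (i).

*Step 3: the probability of a split.* Part (ii) is trivial for $R=1$. So let $2\le R<p$, and suppose that every $I_j$ is nonempty. Put $\gamma=R/\kappa$. By (3.1), $1+c\le\gamma\le R$.

Suppose that $\mathcal E$ occurs and $G_k$ is disconnected. Take one component, and let $E_j$ be the set of points whose $j$th label occurs in that component. By Steps 1 and 2, every member has its estimate in $A=\bigcap_jE_j$ or in $A'=\bigcap_jE_j^c$, and both sets are occupied. The number of possible tuples $(E_1,\dots,E_R)$ is bounded in terms of $p$, so it suffices to bound the probability of this event for a fixed tuple.

Let $\bar P=N(\alpha_k^0,\Sigma_k/T)$. Replacing every $E_j$ by its complement if necessary, assume that $\mu:=\bar P(A)\le1/2$. Put $d=1-\bar P(A)-\bar P(A')$. Since $E_j$ misses $A'$, we have $\bar P(E_j)\le\mu+d$. The event $E_j$ depends only on the coordinates in $I_j$, so the Gaussian Hölder inequality gives $\mu\le(\mu+d)^\gamma$. Hence
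$$d\ge\mu^{1/\gamma}-\mu\ge(1-2^{1/\gamma-1})\mu^{1/\gamma},\qquad\text{and so}\qquad\mu\le Cd^\gamma.\tag{A.1}$$

Next we compare $P_i$ with $\bar P$ for $i\in G_k$. On the cube of radius $\omega$ around $\alpha_k^0$, their log density ratio is bounded, because $T\omega^2\|\sigma_i^{-2}\Phi_i-\Sigma_k^{-1}\|\le C$ by A1. Both laws put mass at most $\eta=2pN^{-p-1}$ outside this cube. So, for every Borel set $E$,
$$c(\bar P(E)-\eta)\le P_i(E)\le C\bar P(E)+\eta.$$
The probability that some member falls in $A$ while all the others fall in $A\cup A'$ is therefore at most
$$N_k(C\mu+\eta)e^{-c(N_k-1)(d-\eta)}\le CN_kd^\gamma e^{-cN_kd}+CN_k\eta\le CN_k^{1-\gamma}.$$
Here we used (A.1), the bound $N_k\eta\le2pN_k^{-p}$, and $\sup_{s\ge0}s^\gamma e^{-cs}\le C$. Summing over $k$ and adding $P(\mathcal E^c)\le2pN_1^{1-\gamma}$ proves (ii). ∎

From now on the design is orthonormal. Call a unit *isolated* if it is linked to no other member of its group.

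**Lemma A.2** *Fix a countable set $\Lambda\subset(0,\infty)$. Almost surely, for all $\lambda_1,\lambda_2\in\Lambda$ and all segmentations that leave some unit isolated, $\hat\beta^{oracle}$ is not a local minimizer of $Q_{NT}$.*

**Proof.** The $\hat\alpha_l$ are independent and have densities, so almost surely any two of them differ in every coordinate. If $i\in G_k$ is isolated, then $Q_{NT}$ is differentiable in $\beta_i$ at $\hat\beta^{oracle}$. The gradient is $-N^{-1}(\tilde\beta_i-\hat\alpha_k)+g$, where $g$ is a function of $(\hat\alpha_1,\dots,\hat\alpha_K)$ determined by $\lambda_1,\lambda_2$ and the list of penalty terms.

The Gaussian residual $\tilde\beta_i-\hat\alpha_k$ is independent of $(\hat\alpha_1,\dots,\hat\alpha_K)$, and it has a density because $N_k\ge2$. So the gradient is almost surely nonzero. There are only countably many choices of $i$, tuning parameters, and lists. ∎

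We now multiply all slopes and estimates by $\sqrt T$. This turns ranking rules into ranking rules. An estimate with mean $x$ has law $\nu_x=N(x,I_p)$, and the required separation is $b=\sqrt T\Delta$.

Call a Borel set $A$ *increasing* if $A+(0,\infty)^p\subset A$. The open set $A+(0,\infty)^p$ is then coordinatewise nondecreasing. It differs from $A$ by a null set, since the difference meets each line parallel to $(1,\dots,1)$ at most once. Harris's inequality thus applies to increasing sets under $\nu_x$.

**Proposition A.3** *Let $R<p$, $0<\tau\le1/8$, $\rho=\sqrt{2\ln(4p/\tau)}$, and $b\ge2\rho$. Let $\Theta$ be a closed axis-parallel cube of side $2bD$, with $D$ as in Lemma B.2. For any rules $\prec_1,\dots,\prec_R$, there are $b$-separated points $x,y_1,\dots,y_R$ within $b/2$ of $\Theta$, and increasing sets $A_j\supset A_j'$, such that for every $j$:*

*(i) under $\prec_j$, all of $A_j^c$ precedes all of $A_j\setminus A_j'$, which precedes all of $A_j'$;*

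*(ii) $\nu_x(A_j)=2\tau$ and $\nu_x(A_j')=\tau$;*

*(iii) $\nu_{y_j}(A_j\setminus A_j')\ge c\rho^{-2p}$.*

**Proof.** *Step 1: continuous quantiles.* Define the Borel function $u_j(z)=\nu_0\{w:w\prec_jz\}$. Then $u_j(z)<u_j(z')$ implies $z\prec_jz'$, and the sets $\{u_j>s\}$ are increasing. For independent $W,W_1,\dots,W_q$ with law $\nu_0$, exchangeability gives
$$\mathbb E\,u_j(W)^q=P(W_1,\dots,W_q\prec_jW)=\frac1{q+1}.$$
So $u_j(W)$ is uniform on $[0,1]$.

Every $\nu_x$ is equivalent to $\nu_0$, and $x\mapsto\nu_x$ is continuous in total variation. Hence $\nu_x(u_j>s)$ is jointly continuous in $(x,s)$, and it decreases strictly from $1$ to $0$ for $s\in[0,1]$. The equations
$$\nu_x(u_j>f_j(x))=\tau,\qquad\nu_x(u_j>g_j(x))=2\tau$$
therefore define continuous functions $g_j<f_j$.

*Step 2: a location exposed in every ranking.* For $x\in\Theta$, let
$$Y_j(x)=\{y\in\Theta:\ f_j(y)=f_j(x),\ g_j(y)\ge g_j(x)\}.$$
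Let $U_j$ be the set of $x\in\Theta$ for which $Y_j(x)$ can be covered by $R$ open balls of radius $2b$. The relation $y\in Y_j(x)$ is closed and $\Theta$ is compact, so $U_j$ is open in $\Theta$.

Suppose that the $U_j$ cover $\Theta$. Subdivide $\Theta$ into closed cubes of side at most $2b$, so finely that each lies in some $U_j$. Let $F_j$ be the union of those that lie in $U_j$. On a nonempty level set $F_j\cap f_j^{-1}(s)$, let $x^*$ minimize $g_j$. The level set is contained in $Y_j(x^*)$, and $x^*\in U_j$. So every level set is covered by $R$ open balls of radius $2b$. After rescaling, this contradicts Lemma B.2.

Hence some $x\in\Theta$ belongs to no $U_j$. We can then choose successively $\bar y_j\in Y_j(x)$ at distance at least $2b$ from $x,\bar y_1,\dots,\bar y_{j-1}$.

*Step 3: placing the other groups.* Put $A_j=\{u_j>g_j(x)\}$ and $A_j'=\{u_j>f_j(x)\}$. These sets satisfy (i) and (ii). Since $\bar y_j\in Y_j(x)$,
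$$\{g_j(\bar y_j)<u_j\le f_j(\bar y_j)\}\subset A_j\setminus A_j'.$$
Lemma B.1, applied at $\bar y_j$, gives a point $y_j$ within $\rho\le b/2$ of $\bar y_j$ such that $\nu_{y_j}$ assigns probability at least $c\rho^{-2p}$ to the left side. This proves (iii), and the points $x,y_1,\dots,y_R$ are $b$-separated. ∎

**Proof of Theorem 3.2.** List the groups in nondecreasing order of size, and split the list into consecutive blocks of $R+1$ groups. There is at least one block, and at most $R$ groups are left over. Call the first group in each block its *target*. Give the blocks cubes of side $2bD$ at mutual distance at least $2b$. Place the leftover groups far from these cubes and from each other.

Consider a block whose target has size $n_0$, and take $\tau=1/(4Rn_0)$. Then $\rho^2\le C\ln n_0$, so $b\ge2\rho$ if $C_1$ is large. Apply Proposition A.3 in the cube of this block. Place the target at $x$ and the other groups at $y_1,\dots,y_R$. The resulting slopes, over all blocks, are $b$-separated.

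Consider the event that one member of the target falls in $\bigcap_jA_j'$ and all its other members fall outside $\bigcup_jA_j$. By Harris's inequality, this event has probability at least
$$n_0\tau^R(1-2R\tau)^{n_0-1}\ge\tfrac12(4R)^{-R}n_0^{1-R}.$$

Let $m=\lfloor m^*\rfloor$. The number of members of the group at $y_j$ that fall in $A_j\setminus A_j'$ is binomial, with mean
$$M_j\ge\frac{cn_0}{(\ln n_0)^p}\ge\frac{c'n}{(\ln n)^p}\ge c''>0.$$
If $m=1$, this number is at least $2m-1$ with probability at least $1-e^{-c''}$. If $m\ge2$, then $M_j\ge4m\ge8$ for small $c_1$. Chebyshev's inequality then shows that the number is at least $2m$ with probability at least $1/2$.

These $R+1$ events concern different groups, so they occur together with probability at least $cn_0^{1-R}$. When they do, every ranking places at least $2m-1$ units between the exceptional member and all other members of the target. That member is then isolated under all segmentations with at most $m^*$ units per segment.

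The blocks are independent. Each group in a block is at least as large as its target, and each leftover group is at least as large as the first target. Therefore
$$\sum_{\text{targets}}n_0^{1-R}\ge\frac1{2R+1}\sum_kN_k^{1-R}.$$
So some unit is isolated with probability at least $1-\exp(-c_2\sum_kN_k^{1-R})$, and Lemma A.2 completes the proof. ∎

**Proof of Corollary 3.3.** For the upper bounds in (i), apply Theorem 3.1 with $\kappa=1$, single-unit segments, and $h=\lambda_1=\lambda_2=C_0\omega$. The lower bound follows from Theorem 3.2, since $1-e^{-s}\ge\frac12\min\{1,s\}$.

In (ii), $\sum_kN_k^{1-R}$ has order $N^{1-\theta R}$, which tends to zero exactly when $\theta R>1$. The upper bound does not need $K>R$. The lower bound does, and this condition holds for all large $N$ when $\theta<1$, because then $K\to\infty$. When $\theta=1$, the lower bound is used only for $R=1$. ∎

**Proof of Theorem 3.4.** We keep the rescaling by $\sqrt T$. Let $\varphi$ be the standard normal density, and define $t>0$ by $\varphi(t)/t=n^{-1/R}$. For large $n$ we have $1\le t\le\sqrt{2\ln n}$. Put $w=1/(n\varphi(t))=n^{1/R-1}/t\le1/t$.

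Place a target group at $0$. For $j=1,\dots,R$, give group $j$ the value $t$ in coordinate $j$ and the value $j(b+t)$ in every other coordinate. These slopes are $b$-separated.

The set $B=\{z:t\le z_j\le t+1/t\text{ for }j\le R\}$ satisfies $e^{-3R/2}/n\le\nu_0(B)\le1/n$. For $z\in B$, the set
$$B\cup\bigcup_{j\le R}\{z':|z_j'-z_j|\le w\}$$
has $\nu_0$-probability at most $1/n+2Rw\varphi(t-1/t)\le(1+2eR)/n$. Consider the event that one member of the target falls at a point $z\in B$ and all the others avoid this set. Its probability is at least $e^{-3R/2}(1-(1+2eR)/n)^{n-1}\ge c$.

Condition on the target. The intervals $(z_j-w,z_j)$ and $(z_j,z_j+w)$ lie within distance $2$ of $t$. The number of members of group $j$ whose $j$th coordinate falls in either given interval is binomial, with mean at least $\varphi(2)n^{1/R}/t\to\infty$. By Chebyshev's inequality, all $2R$ counts exceed half this bound with probability tending to one, uniformly in $z$.

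Every ranking then places at least $c'n^{1/R}/\sqrt{\ln n}$ units between the member at $z$ and each other member of the target. For a small enough constant in the bound on the segment size, that member is isolated, and Lemma A.2 applies. ∎

## B Two Technical Lemmas

**Lemma B.1** *Let $0<\tau\le1/8$ and $\rho=\sqrt{2\ln(4p/\tau)}$. Suppose that $A\supset A'$ are increasing sets with $\nu_x(A)=2\tau$ and $\nu_x(A')=\tau$. Then $\nu_y(A\setminus A')\ge c\rho^{-2p}$ for some $y$ with $\|y-x\|_\infty\le\rho$.*

**Proof.** Let $B=x+[-\rho,\rho]^p$, and let $\phi$ be the density of $\nu_x$. Since $\nu_x(B^c)\le2pe^{-\rho^2/2}=\tau/2$, the set $J=(A\setminus A')\cap B$ has $\nu_x(J)\ge\tau/2$.

For $z\in J$, the set $A$ contains $z+(0,1/\rho)^p$. Because $\rho\ge1$, the density on this small cube is at least $e^{-3p/2}\phi(z)$. Comparison with $\nu_x(A)=2\tau$ gives $\phi(z)\le2\tau e^{3p/2}\rho^p$. Hence $J$ has Lebesgue measure at least $e^{-3p/2}\rho^{-p}/4$.

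Divide $B$ into at most $(3\rho)^p$ equal cubes of side at most one. One of them meets $J$ in measure at least $c\rho^{-2p}$. Let $y$ be its center. The density of $\nu_y$ is at least $c$ on that cube, and the claim follows. ∎

**Lemma B.2** *For $1\le R<p$ there is a number $D$, depending only on $R$, with the following property. Let $\Theta=[0,D]^p$ be the union of sets $F_1,\dots,F_R$, each a finite union of closed axis-parallel cubes of side at most one. Let $f_1,\dots,f_R:\Theta\to\mathbb R$ be continuous. Then some level set $F_j\cap f_j^{-1}(s)$ cannot be covered by $R$ open balls of radius one.*

**Proof.** Define $d_0=0$, $d_j=2R(d_{j-1}+2)+1$, and $D=d_R+1$. Suppose that every level set can be so covered. We show by induction on $j$ that $F_1\cup\dots\cup F_j$ is covered by $j+1$ finite families $\mathcal C,\mathcal D_1,\dots,\mathcal D_j$. Each family will consist of pairwise disjoint compact sets of diameter at most $d_j$, and the members of $\mathcal C$ will be finite unions of closed axis-parallel cubes. For $j=0$, take $\mathcal C$ empty.

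For the inductive step, write $F=F_j$, $f=f_j$, and $d=d_{j-1}$. We first make $f$ locally constant on the part of $F$ that $\mathcal C$ already covers. That part is a finite union of boxes, so it has finitely many components $E_1,\dots,E_q$, each of diameter at most $d$.

Choose $\zeta>0$ so small that the closed $\zeta$-neighborhoods of the $E_l$ are disjoint, and that every cube of $F$ within distance $\zeta$ of $E_l$ meets $E_l$. Pick $e_l\in E_l$, and set
$$\tilde f(z)=f(z)+\sum_{l=1}^q\max\Big\{0,\ 1-\frac{\operatorname{dist}(z,E_l)}{\zeta}\Big\}\big(f(e_l)-f(z)\big).$$
This function is continuous and equals $f(e_l)$ on $E_l$.

Suppose that $z\in F$ and $\tilde f(z)\ne f(z)$. Then $\tilde f(z)$ lies between $f(z)$ and some $f(e_l)$, and $z$ lies in a cube of $F$ that meets $E_l$. The union of this cube and $E_l$ is a connected subset of $F$ of diameter at most $d+1$. By the intermediate value theorem, $\tilde f(z)=f(z')$ for some $z'\in F$ within distance $d+1$ of $z$.

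Every level set of $\tilde f$ in $F$ is therefore covered by $R$ open balls of radius $d+2$. By compactness, there is $\xi>0$ such that the same is true of $F\cap\tilde f^{-1}(I)$ for every interval $I$ of length at most $\xi$.

Cover $\tilde f(F)$ by finitely many consecutive closed intervals of positive length at most $\xi$, called odd and even alternately. Choose them so that no odd interval contains any of the values $f(e_l)$. The preimages in $F$ of the even intervals are pairwise disjoint. So are those of the odd intervals, and these also miss every member of $\mathcal C$.

Split each preimage by intersecting it with the components of the union of its $R$ closed covering balls. This gives finitely many disjoint compact pieces of diameter at most $2R(d+2)$. Let $\mathcal D_j$ consist of the even pieces. Replace each odd piece by the union of the cubes of a fine grid that meet it. For a fine enough grid, the enlarged pieces have diameter at most $d_j$ and remain disjoint from one another and from the members of $\mathcal C$. Add them to $\mathcal C$. This completes the induction.

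For $j=R$ we obtain a finite closed cover of $\Theta$ by sets of diameter less than $D$, in which each point lies in at most $R+1\le p$ sets. This contradicts Lebesgue's covering theorem. ∎
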